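# Limits of unified lower-bound analyses: the lift-and-project rank is EXPTIME-hard to approximate

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study whether one efficiently checkable technique can bound from below the Lovász–Schrijver rank of every polytope. Let $P\subseteq[0,1]^d$ have no 0-1 point and be given by polynomially many inequalities with polynomially bounded integer coefficients. For every fixed $\varepsilon\in(0,1/2)$, we prove that it is EXPTIME-hard to distinguish the case where the weakest operator $N_0$ reaches the integral hull in $d^{\varepsilon}$ iterations from the case where the semidefinite operator $N_+$ needs more than $d^{1-\varepsilon}$. Since the rank never exceeds $d$, this gap is essentially the largest possible. Unconditionally, no polynomial-time algorithm approximates any of the three Lovász–Schrijver ranks within a factor $d^{1-\varepsilon}$. Unless NP = EXPTIME, no system of polynomial-size certificates proves lower bounds of even this accuracy for all polytopes. The same hardness holds for the split rank of mixed 0-1 polytopes. We also determine all the commutative maps of Hong and Tunçel, answering a question of theirs.

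*MSC:* 90C10; 90C22; 90C60; 68Q17

*Keywords:* Lift-and-project; Semidefinite lifting; Rank; Split closure; Hardness of approximation

## 1. Introduction

The procedures of Balas, Ceria and Cornuéjols [3] and of Lovász and Schrijver [15] tighten a polytope $P\subseteq[0,1]^d$ until only the convex hull of its 0-1 points remains. The number of iterations needed is the *rank* of $P$, and it is at most $d$. To bound the rank from below, one exhibits a fractional point together with a recursively defined family of matrices that protect it. This has been done for the matching polytope [20], for knapsack and traveling salesman relaxations [7,11], and for stable set polytopes [1], among others.

Hong and Tunçel [13] organized several of these analyses into one scheme. It builds the protecting matrices as convex combinations of images of smaller ones under *commutative maps*. They asked for a characterization of these maps, hoping to find some that give better bounds for the weaker operators. Behind their work is a broader question: is there a lower-bound technique that applies to every polytope?

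A modest requirement on such a technique is the following. Whenever the strongest operator $N_+$ needs more than $d^{1-\varepsilon}$ iterations, the technique should certify that the weakest operator $N_0$ needs more than $d^\varepsilon$. Our main result, Theorem 14, is that distinguishing these two situations is EXPTIME-hard. The requirement therefore cannot be met by polynomial-size certificates unless NP = EXPTIME. Nor can it be met by any argument checkable in polynomial space, such as a game with polynomially many moves and positions of polynomial size, unless PSPACE = EXPTIME.

The hard polytopes are constructed for the purpose. They have no 0-1 points, and their coefficients are polynomially bounded integers. A polynomial gap remains for constraint matrices with entries $0,\pm1$ (Corollary 17). We also show that $N_0$, $N$ and $N_+$ have exactly the same commutative maps (Theorem 2).

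Several hardness results for related procedures are known. Membership in the first Gomory–Chvátal closure and separation of split cuts are intractable [10,5]. Resolution depth is PSPACE-complete [6], whereas resolution width [4] and Weisfeiler–Leman equivalence with the dimension in the input [17] are EXPTIME-complete. The rank is a depth measure, so one might expect it to behave like resolution depth. The difference is that a lift-and-project relaxation can carry numbers with exponentially many digits. We know of no published result on the hardness of approximating the Lovász–Schrijver ranks.

Our starting problem is the feasibility of a linear system of exponential length in which one block of constraints is repeated. Closely related EXPTIME-hardness results are known for iterated piecewise-linear maps [2] and for linear constraint loops [16]. We prove the version we need, using the stack encoding of Siegelmann and Sontag [19]. We compress the long system by recursive halving, as in Savitch's theorem [18], and reuse a small pool of variables, in the spirit of Razborov's hardness condensation [21]. The main work is to show that $N_+$ cannot detect this reuse, or exploit the integrality of the variables that store real numbers, for almost $d$ iterations. As in [13], no eigenvalue computation is needed.

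Section 2 recalls the operators. Section 3 treats commutative maps and gives the general construction. Section 4 derives the complexity results.

## 2. The lift-and-project methods

Let $P\subseteq[0,1]^d$ be closed and convex, and let $P_{\mathrm I}$ be the convex hull of its 0-1 points. Let $K\subseteq\mathbb R^{d+1}$ be the cone generated by $\{1\}\times P$, and let $Q$ be the corresponding cone of the cube. We write $e_i$ for the unit vectors, $f_i:=e_0-e_i$, and $\bar e$ for the vector of all ones.

For closed convex cones $K_1,K_2\subseteq Q$, let $M_0(K_1,K_2)$ consist of the matrices $Y$ with

$$Ye_0=Y^{\mathrm T}e_0=\operatorname{diag}(Y),\qquad u^{\mathrm T}Yv\ge0\quad\forall u\in K_1^*,\ v\in K_2^*. \tag{1}$$

Requiring $Y$ to be symmetric gives $M(K_1,K_2)$. Requiring it also to be positive semidefinite gives $M_+(K_1,K_2)$. With $\sharp$ denoting any of the three variants, put

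$$N_\sharp(K_1,K_2):=\{Ye_0:Y\in M_\sharp(K_1,K_2)\}.$$

We iterate the usual operators $N_\sharp(K):=N_\sharp(K,Q)$, for which the second condition in (1) reads $Ye_i,Yf_i\in K$ for all $i$. The section of $N_\sharp(K)$ at $x_0=1$ is denoted by $N_\sharp(P)$. These sets are convex, and

$$P_{\mathrm I}\subseteq N_+(P)\subseteq N(P)\subseteq N_0(P)=\bigcap_i\operatorname{conv}\{x\in P:x_i\in\{0,1\}\}. \tag{2}$$

The rank $r_\sharp(P)$ is the least $t$ with $N_\sharp^t(P)=P_{\mathrm I}$. We have $r_+(P)\le r(P)\le r_0(P)\le d$ [15].

In a *mixed* 0-1 polytope only some coordinates are binary. There we define $N_0$ by the formula in (2), with $i$ ranging over the binary coordinates. The *split closure* [8] is

$$\mathrm{SC}(P):=\bigcap\operatorname{conv}\{x\in P: c^{\mathrm T}x\le c_0\text{ or }c^{\mathrm T}x\ge c_0+1\},$$

where the intersection is over integral $(c,c_0)$ with $c$ supported on the binary coordinates. Clearly $\mathrm{SC}(P)\subseteq N_0(P)$. The *split rank* is the number of iterations of SC needed to reach the mixed-integer hull.

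From Section 3.2 on we use the *centered* coordinates $2x-\bar e\in[-1,1]^d$. The following facts are standard.

**Lemma 1.** *In centered coordinates:*

(a) *For any $m$ binary coordinates, each point of $N_0^m(P)$ is a convex combination of points of $P$ in which these coordinates are $\pm1$.*

(b) *Let $\omega\in P$, and let $C$ be symmetric positive semidefinite with $C_{ii}=1-\omega_i^2$ for all $i$. Suppose that whenever $|\omega_i|<1$, the points*

$$\omega+\frac{Ce_i}{1+\omega_i}\qquad\text{and}\qquad\omega-\frac{Ce_i}{1-\omega_i} \tag{3}$$

*lie in $P$. Then $\omega\in N_+(P)$.*

**Proof.** Part (a) follows from (2) by induction, since a coordinate equal to $\pm1$ keeps its value in every convex decomposition. For (b), put $x=(\omega+\bar e)/2$ and

$$Y=\binom1x\binom1x^{\mathrm T}+\frac14\begin{pmatrix}0&0\\0&C\end{pmatrix}.$$

Then $Y$ is positive semidefinite and $\operatorname{diag}(Y)=Ye_0$. If $|\omega_i|<1$, the vectors $Ye_i$ and $Yf_i$ represent the points (3). Otherwise $Ce_i=0$, and these vectors are $\binom1x$ and $0$ in some order. □

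## 3. Lower-bound analysis

### 3.1. Commutative maps

Let $L$ be a linear map sending $Q$ into the cone of another cube. Following [13], $L$ is *$N_\sharp$-commutative* if $LN_\sharp(K_1,K_2)\subseteq N_\sharp(LK_1,LK_2)$ for all closed convex cones $K_1,K_2\subseteq Q$. Call $L$ a *literal map* if its 0th row is $e_0$ and each other row is $0$, $e_0$, some $e_i$ or some $f_i$. Embeddings, duplications, flippings and coordinate projections are literal maps.

**Theorem 2.** *For each of the three operators, $L$ is $N_\sharp$-commutative if and only if it has one of the following forms, where $z,z'$ are 0-1 vectors:*

(i) *$L$ is a positive multiple of a literal map;*

(ii) *$Lx=\ell(x)\binom1z$ for a linear form $\ell$ that is nonnegative on $Q$;*

(iii) *$Lx=ax_i\binom1z+b(x_0-x_i)\binom1{z'}$ for some $i$ and some $a,b>0$.*

**Proof.** Suppose that $L$ is commutative, with rows $\ell_0,\ell_1,\dots$. Let $K$ be the ray through a vertex of the cube, so that $N_\sharp(K,K)=K$. The operators send a ray through a fractional point to $\{0\}$. Hence $\ell_j(\ell_0-\ell_j)$ vanishes at every vertex.

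Both factors are nonnegative on the cube, so their zero sets are faces, and these two faces cover all vertices. Thus one factor vanishes identically, or the faces are opposite facets. In the latter case $\{\ell_j,\ell_0-\ell_j\}=\{ax_i,\,b(x_0-x_i)\}$ for some $i$ and some $a,b>0$.

If the latter case never occurs, we have (ii). If it occurs with $a=b$, then $\ell_0=ax_0$ and we have (i). If it occurs with $a\ne b$, then $\ell_0$ determines $i,a,b$, and we have (iii).

Conversely, maps (i) are commutative by [13, Corollary 9]. Let $Y\in M_0(K_1,K_2)$ and $x=Ye_0$. In case (ii), $x\in K_1\cap K_2$, so $Lx\in LK_1\cap LK_2$. In case (iii), the two summands of $Lx$ are $LYe_i=LY^{\mathrm T}e_i$ and $LYf_i=LY^{\mathrm T}f_i$, and both lie in $LK_1\cap LK_2$. In either case $Lx$ is a sum of multiples of vertices that belong to both cones. Hence $Lx\in N_+(LK_1,LK_2)$. □

**Remark 3.** In particular, no map commutes with $N_0$ or $N$ without commuting with $N_+$. Also, convex combinations of commutative maps need not be commutative, contrary to [13, Theorem 11]. For $d=1$, the average of the identity and the flipping sends $Q$ to the ray through $(1,\frac12)$. The proof in [13] identifies $\lambda L_1K+(1-\lambda)L_2K$ with $(\lambda L_1+(1-\lambda)L_2)K$, which may be smaller. The lower bounds in [13] do not use that statement.

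### 3.2. Chain systems and a mixed 0-1 polytope

**Definition 4.** A *chain system* is a pair $(R,B)$ of polytopes in $[-1,1]^w\times[-1,1]^w$, given by inequalities with integer coefficients. A *chain of length $\ell$* is a sequence $z_0,\dots,z_\ell$ with $(z_{i-1},z_i)\in R$ for all $i$. It is *admissible* if $(z_0,z_\ell)\in B$. The system is *injective* if every admissible chain has pairwise distinct terms.

We write $R^\ell$ for the set of pairs $(z_0,z_\ell)$ arising from chains of length $\ell$. This set is convex.

Fix a chain system and integers $h\ge1$, $m\ge3$. Put

$$q:=2^m,\qquad T:=q/8.$$

We arrange *slots* in levels $0,\dots,h$. Level 0 has one slot, the root $o$. Every other level has $q$ slots, one for each *address* $a\in\{\pm1\}^m$.

Each slot $v$ has a *record* of continuous variables

$$r_v=(\alpha_v,z_v^0,z_v^1,z_v^2)\in[-1,1]^{1+3w}.$$

When $\alpha_v=1$, the three vectors are meant to be the first, middle and last terms of a chain. Each slot of level less than $h$ also has two *pointers* $p_v^1,p_v^2\in[-1,1]^m$, whose coordinates are the binary variables. They are meant to locate the two halves of that chain in the next level.

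Let $Z$ be the polytope of all $(p,r)$ in these boxes that satisfy three groups of constraints. First,

$$\alpha_o=1,\qquad(z_o^0,z_o^2)\in B. \tag{4}$$

Second, for each slot $v$ of level $j<h$, each $\sigma\in\{1,2\}$, and each slot $v'$ of level $j+1$, with address $a$,

$$\big\|(\alpha_{v'},z_{v'}^0,z_{v'}^2)-(1,z_v^{\sigma-1},z_v^\sigma)\big\|_\infty\le2(1-\alpha_v)+2(m-a^{\mathrm T}p_v^\sigma). \tag{5}$$

Third, for each slot $v$ of level $h$ and each inequality $c^{\mathrm T}(z,z')\le c_0$ describing $R$,

$$c^{\mathrm T}(z_v^0,z_v^2)\le c_0+(\|c\|_1+|c_0|)(1-\alpha_v). \tag{6}$$

**Lemma 5.** *Every point of $N_0^{hm}(Z)$ satisfies $(z_o^0,z_o^2)\in B\cap R^{2^h}$.*

**Proof.** We show by induction on $k$ that if $v$ has level $h-k$, then every point of $N_0^{km}(Z)$ with $\alpha_v=1$ satisfies $(z_v^0,z_v^2)\in R^{2^k}$. For $k=0$ this is (6).

Let $k\ge1$, take such a point, and fix $\sigma$. By Lemma 1(a), the point is a convex combination of points of $N_0^{(k-1)m}(Z)$ in which $p_v^\sigma$ is an address. All of these have $\alpha_v=1$.

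In each of them, apply (5) to the addressed slot $v'$. This gives $\alpha_{v'}=1$ and $(z_{v'}^0,z_{v'}^2)=(z_v^{\sigma-1},z_v^\sigma)$. By induction, this pair lies in $R^{2^{k-1}}$. By convexity, $(z_v^{\sigma-1},z_v^\sigma)\in R^{2^{k-1}}$ at the original point too.

This holds for both values of $\sigma$, and concatenating the two chains completes the induction. Now take $k=h$ and use (4). □

**Lemma 6.** *If $h>m$ and the system is injective, then no point of $Z$ has all its pointer coordinates equal to $\pm1$.*

**Proof.** At such a point, follow both pointers recursively from the root. By (4)–(6), this yields an admissible chain $z_0,\dots,z_{2^h}$ and, for each $i\ge1$, a slot $v$ of level $h$ with $z_v^2=z_i$. These $2^h$ slots are distinct, but the level has only $2^m$ slots. □

### 3.3. Construction of the fractional points

Suppose that $\zeta_0,\dots,\zeta_{2^h}$ is an admissible chain. For a dyadic interval $I=[i,i']\subseteq[0,2^h]$, put

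$$\rho(I):=(1,\zeta_i,\zeta_{\lfloor(i+i')/2\rfloor},\zeta_{i'}).$$

**Definition 7.** Let $0\le k\le T$. A point $(p,r)$ whose pointer coordinates lie in $\{0,\pm1\}$ is a *position of age $k$* if the slots can be classified as *active*, *discarded* or *fresh* so that the following hold.

1. The root is active, and at most $k$ other slots are not fresh.
2. Each active slot $v$ of level $j$ is assigned a dyadic interval $I_v$ of length $2^{h-j}$, and $r_v=\rho(I_v)$. If $j<h$, each pointer $p_v^\sigma$ is zero or is the address of an active slot of level $j+1$ assigned the $\sigma$th half of $I_v$.
3. Each slot that is not active has $\alpha_v\le0$ and $\|r_v\|_\infty\le k/T$. The pointers of fresh slots are zero.

Setting $r_o=\rho([0,2^h])$ and everything else to zero gives a position of age 0. A position of age $k<T$ is also a position of age $k+1$.

Every position lies in $Z$. Indeed, the box constraints and (4) are clear. The left side of (5) is at most 2. Its right side is at least 2 unless $v$ is active and $p_v^\sigma=a$, in which case the left side is zero. Finally, (6) holds for an active slot because $\zeta$ is a chain, and for any other slot because $\alpha_v\le0$.

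The next lemma says that one pointer coordinate can be fixed while every other coordinate stays unchanged on average.

**Lemma 8.** *Let $(p,r)$ be a position of age $k<T$ with $p_i=0$. Then each of the points $(p\pm e_i,r)$ is a convex combination of positions of age $k+1$.*

**Proof.** Let coordinate $i$ belong to the pointer $p_v^\sigma$, and fix the sign. If $v$ is not active, classify it as discarded. The new point is then itself a position of age $k+1$.

Suppose that $v$ is active, so that $p_v^\sigma=0$. Consider the $q/2$ addresses that have the chosen sign in this coordinate. Pair each with the address obtained by negating all its other coordinates. Let $\mathcal A$ be the union of those pairs whose two slots in the next level are both fresh. Then

$$H:=|\mathcal A|\ge q/2-2k\ge2T+2.$$

The average of the addresses in $\mathcal A$ has the chosen sign in the distinguished coordinate and is zero elsewhere.

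Let $I$ be the $\sigma$th half of $I_v$. For $a\in\mathcal A$, form a new point as follows. Set $p_v^\sigma=a$, and make slot $a$ active with record $\rho(I)$. For each $b\in\mathcal A\setminus\{a\}$, replace $r_b$ by

$$r_b-\frac{\rho(I)-r_b}{H-1}.$$

This decreases $\alpha_b$ and changes each coordinate by at most $2/(H-1)\le1/T$. The pointers of slot $a$ are zero, since it was fresh. So the new point is a position of age $k+1$.

Averaged over $a\in\mathcal A$, the record of any slot $b\in\mathcal A$ is

$$\frac1H\rho(I)+\frac{H-1}H\left(r_b-\frac{\rho(I)-r_b}{H-1}\right)=r_b.$$

Hence the average of these $H$ positions is the required point. □

The following argument adapts the one that Cornuéjols and Li [9] use for half-integral points.

**Proposition 9.** *If there is an admissible chain of length $2^h$, then $\mathrm{SC}^T(Z)\neq\emptyset$.*

**Proof.** We show by induction on $t$ that all positions of age $T-t$ lie in $\mathrm{SC}^t(Z)$. We have already checked the case $t=0$.

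Let $t\ge1$, and write such a position as $x$ in the original 0-1 coordinates. It lies in $\mathrm{SC}^{t-1}(Z)$, so we need only consider splits with $c_0<c^{\mathrm T}x<c_0+1$. Since the binary coordinates of $x$ are half-integral, $c^{\mathrm T}x=c_0+\frac12$. Thus some $i$ has $x_i=\frac12$ and $c_i\ne0$.

Setting $x_i$ to 0 or to 1 changes $c^{\mathrm T}x$ by at least $\frac12$, so both resulting points satisfy the disjunction. They lie in $\mathrm{SC}^{t-1}(Z)$ by Lemma 8 and convexity. Their midpoint is $x$. □

### 3.4. Removing the continuous variables

The polytope $Z$ has $n:=(1+hq)(1+3w)$ continuous variables. Replacing each by a sum of about $T$ private binary variables would make the dimension quadratic in $T$. We instead let them share $O(n^{1+\eta}\log n)$ binary variables, by means of a product code over the reals.

**Lemma 10.** *Fix $\eta>0$. For $n\ge2$, one can compute in time $n^{O(1)}$ an integer $n\times n'$ matrix $V$ and an integer $\gamma\ge1$ such that:*

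(a) *$n\le n'=O(n^{1+\eta})$, and $\gamma$ and the entries of $V$ are bounded by $n^{O(1)}$;*

(b) *for every set $J$ of at most $n$ column indices, there is a matrix $G_J$ whose rows indexed by $J$ vanish, with $VG_J=I$ and $\|G_Jr\|_\infty\le\gamma\|r\|_\infty$ for all $r$.*

**Proof.** Choose an integer $b\ge2$ with $1/\log_2b\le\eta$. Let $V_0=(j^{i-1})$, where $1\le i\le b$ and $1\le j\le2b$. Every $b\times b$ submatrix is an invertible Vandermonde matrix. Let the integer $\gamma_0\ge1$ bound the $\ell_\infty$ operator norms of their inverses.

We claim that whenever $|J|<(b+1)^k$, the matrix $V_0^{\otimes k}$ has a right inverse of norm at most $\gamma_0^k$ whose rows indexed by $J$ vanish. For $k=0$ this is trivial.

For $k\ge1$, divide the columns into $2b$ slices according to their first index. At most $b$ slices contain $(b+1)^{k-1}$ or more elements of $J$. Select $b$ of the others. Every right-hand side $r$ can be written uniquely as $\sum_j(V_0e_j)\otimes r_j$, with $j$ ranging over the selected slices. Here $r_j$ is linear in $r$ and $\|r_j\|_\infty\le\gamma_0\|r\|_\infty$. Apply the induction hypothesis to $r_j$ within slice $j$, and put zero in the unselected slices. This proves the claim.

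Take the least $k$ with $b^k\ge n$. Let $V$ consist of the first $n$ rows of $V_0^{\otimes k}$, and let $\gamma=\gamma_0^k$. Then $n'=(2b)^k\le(bn)^{1+\eta}$, and the other assertions follow. □

Put $\kappa:=2\gamma\max_{i,j}|V_{ij}|$, and let $D$ be the least integer with $2^{D-1}\ge(T+1)\kappa$. Since $T\le n$, we have $D=O(\log n)$.

Introduce binary variables $y$, in centered coordinates, arranged in $n'$ *blocks*. A block has $D$ *digits*, numbered $0,\dots,D-1$, and a digit consists of six variables. The *value* of a block $\beta$ is

$$s_\beta(y):=\sum_{j=0}^{D-1}2^j\cdot(\text{sum of the six variables of digit }j).$$

Define $r(y):=Vs(y)$ and

$$P:=\{(p,y):\ \|y\|_\infty\le1,\ (p,r(y))\in Z\}. \tag{7}$$

All coordinates of $P$ are binary.

**Lemma 11.** *Suppose that a block has entries in $[-1,1]$, and that each digit except the top one has five entries of absolute value at most $1/5$. Then the block is a convex combination of $\pm1$ blocks whose values differ from its own by at most 2.*

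**Proof.** For an even integer $c$, the polytope $\{u\in[-1,1]^6:c\le\bar e^{\mathrm T}u\le c+2\}$ has only $\pm1$ vertices. Thus any digit is the expectation of a random $\pm1$ digit whose sum differs from its own by at most 2.

Process the digits from the top down, replacing each by such a random digit. Let $\delta_j$ be the change in the sum of digit $j$. Then $|\delta_j|\le2$, and $\delta_j$ has conditional expectation zero. If $j>0$, subtract $2\delta_j/5$ from five small entries of digit $j-1$ before processing that digit. These entries stay in $[-1,1]$, and the value of the block is restored.

Every step preserves the expectation of the block. At the end all entries are $\pm1$, and the value has changed by $\delta_0$. □

**Theorem 12.** *Fix $\eta>0$. Let $(R,B)$ be a chain system in dimension $w$, and let $h\ge1$, $m\ge3$, $q=2^m$. In time polynomial in $h$, $q$ and the size of the system, one can construct a polytope $P\subseteq[0,1]^d$ and an affine map $\pi$ with integer coefficients such that:*

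(a) *$q\le d=O((whq)^{1+\eta}\log(whq))$, and the coefficients describing $P$ are integers bounded by a polynomial in $whq$ and the largest absolute coefficient of the system;*

(b) $\pi\big(N_0^{hm}(P)\big)\subseteq B\cap R^{2^h}\subseteq\pi\big(N_+^{q/8}(P)\big)$;

(c) *if $h>m$ and the system is injective, then $P_{\mathrm I}=\emptyset$.*

In particular, $\pi(N_\sharp^t(P))=B\cap R^{2^h}$ for all three operators throughout the range $hm\le t\le q/8$.

**Proof.** Let $P$ be given by (7), and let $\pi$ return the coordinates $(z_o^0,z_o^2)$ of $r(y)$. We have $d=2m(1+(h-1)q)+6Dn'$, so (a) follows from Lemma 10.

The linear map $(p,y)\mapsto(p,r(y))$ sends $P$ into $Z$ and preserves the pointer coordinates. By (2), it sends $N_0^t(P)$ into $N_0^t(Z)$. Lemmas 5 and 6 now give the first inclusion of (b), and also (c).

For the second inclusion, fix an admissible chain of length $2^h$. Call a block *standard* if all its digits but the top one are zero and the six entries of its top digit are equal. A standard block is a linear function of its value. For $0\le k\le T$, call $(p,y)$ a *state of age $k$* if:

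- $(p,r(y))$ is a position of age $k$;
- the blocks in some set $J$, with $|J|\le k$, have all their entries equal to $\pm1$;
- every block $\beta\notin J$ is standard, with $|s_\beta(y)|\le(k+1)\kappa$.

By the choice of $D$, the top entries of these standard blocks have absolute value at most $1/6$. Hence every state lies in $P$. A state of age $k<T$ is also a state of age $k+1$. From the position $(0,r)$ of age 0 we obtain a state of age 0 by taking standard blocks with values $G_\emptyset r$. Its image under $\pi$ is $(\zeta_0,\zeta_{2^h})$.

It therefore suffices to prove, by induction on $t$, that every state of age $T-t$ lies in $N_+^t(P)$. Let $\omega=(p,y)$ be a state of age $k<T$. Define a block-diagonal matrix $C$ as follows. A zero pointer coordinate receives the diagonal entry 1. A coordinate equal to $\pm1$ receives 0. A digit of a block outside $J$, whose entries all equal $\mu$, receives

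$$\frac65(1-\mu^2)\left(I-\frac16\bar e\bar e^{\mathrm T}\right). \tag{8}$$

The matrix (8) is a nonnegative multiple of an orthogonal projection. Thus $C$ is positive semidefinite, and $C_{ii}=1-\omega_i^2$ for all $i$. By Lemma 1(b) and convexity, it remains to write each point (3) as a convex combination of states of age $k+1$.

*Case 1: $i$ is a pointer coordinate.* The point is $(p\pm e_i,y)$. Put $r=r(y)$. By Lemma 8,

$$(p\pm e_i,r)=\sum_a\lambda_a(p^a,r^a)$$

is a convex combination of positions of age $k+1$. Obtain $y^a$ from $y$ by adding $G_J(r^a-r)$ to the vector of block values, keeping the blocks outside $J$ standard and those in $J$ unchanged.

Then $r(y^a)=r^a$, and each value changes by at most $2\gamma\le\kappa$. Hence $(p^a,y^a)$ is a state of age $k+1$. By linearity, $\sum_a\lambda_ay^a=y$.

*Case 2: $i$ belongs to a block $\beta\notin J$.* Only the digit containing $i$ changes. Coordinate $i$ becomes $\pm1$, and the other five entries become $(6\mu\mp1)/5$. The value of $\beta$ is unchanged.

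Since $|\mu|\le1/6$ in the top digit and $\mu=0$ in the others, Lemma 11 applies. It expresses the modified block as the expectation of a random $\pm1$ block of value $s_\beta(y)+\delta$, where $|\delta|\le2$ and $\mathbb E\delta=0$.

Put $J':=J\cup\{\beta\}$, so that $|J'|\le k+1\le n$. For each outcome, add

$$-\delta\,G_{J'}Ve_\beta$$

to the vector of block values, keeping the blocks outside $J'$ standard. Each of their values changes by at most $\kappa$. The total change in $r(y)$ is

$$\delta Ve_\beta-\delta VG_{J'}Ve_\beta=0.$$

So every outcome is a state of age $k+1$. Since $\mathbb E\delta=0$, the expectation of this state is the required point. □

## 4. Implementations of the construction

### 4.1. Exponential-time computations

We write $u_+$ for the coordinatewise positive part of a vector $u$.

**Lemma 13.** *Let $\mathcal L\in\mathrm{EXPTIME}$. From an input $\xi$, one can compute in polynomial time an injective chain system $(R,B)$ and an integer $h_0$ with the following properties. The number $h_0$, the dimension, and all coefficients are bounded by a polynomial in $|\xi|$. For every $h\ge h_0$,*

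$$\xi\in\mathcal L\iff B\cap R^{2^h}\ne\emptyset.$$

**Proof.** Appendix A constructs a $k\times k$ matrix $A$, a vector $u^*\in\{0,\frac12\}^k$ and a coordinate "acc", with $k$ polynomial in $|\xi|$. The entries of $A$ are bounded multiples of $1/9$. The orbit

$$u_0=u^*,\qquad u_i=(Au_{i-1})_+ \tag{9}$$

stays in $[0,1]^k$. For a polynomially bounded $h_0$ and every $h\ge h_0$, coordinate acc of $u_{2^h}$ equals $\frac12$ exactly when $\xi\in\mathcal L$.

We enforce (9) by complementary slackness. Let $1/\theta$ be the least integer that is at least $k+1$ and at least four times the $\ell_\infty$ operator norm of $A^{\mathrm T}$. Then

$$\tfrac14\bar e\le\tfrac12\bar e+\theta A^{\mathrm T}\lambda\le\tfrac34\bar e\qquad\forall\lambda\in[0,1]^k. \tag{10}$$

Both $R$ and $B$ consist of pairs $((u,\lambda,c,\chi),(u',\lambda',c',\chi'))$ of points of $[0,1]^{2k+2}$. The polytope $R$ is defined by

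$$u'\ge Au,\qquad\lambda\le\tfrac12\bar e+\theta A^{\mathrm T}\lambda',\qquad c=\theta\big(c'+\tfrac12\bar e^{\mathrm T}u'\big),\qquad\chi'=\chi/2.$$

The polytope $B$ is defined by

$$u=u^*,\quad c=\theta\lambda^{\mathrm T}Au^*,\quad\chi=1,\qquad\lambda'=0,\quad c'=0,\quad u'_{\rm acc}=\tfrac12.$$

The last coordinate makes the system injective. Clearing denominators gives polynomially bounded coefficients.

Let $\ell=2^h$. Write a chain as $(u_i,\lambda_{i+1},c_i,\chi_i)$, $0\le i\le\ell$, and put

$$s_i:=\tfrac12\bar e+\theta A^{\mathrm T}\lambda_{i+1}-\lambda_i\ge0.$$

If $\lambda_{\ell+1}=0$ and $c_\ell=0$, then $c_0=\frac12\sum_{i=1}^\ell\theta^i\bar e^{\mathrm T}u_i$, and telescoping gives

$$\sum_{i=1}^\ell\theta^i\Big(\lambda_i^{\mathrm T}(u_i-Au_{i-1})+s_i^{\mathrm T}u_i\Big)=c_0-\theta\lambda_1^{\mathrm T}Au_0. \tag{11}$$

For an admissible chain the right side is zero. All coordinatewise products on the left are nonnegative, so they all vanish. By (10), every coordinate of $\lambda_i+s_i$ is positive. Thus in each coordinate, one of the inequalities $u_i\ge Au_{i-1}$ and $u_i\ge0$ is tight. This is (9), and hence $\xi\in\mathcal L$.

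Conversely, let $\xi\in\mathcal L$ and take the orbit (9). Starting from $\lambda_{\ell+1}=0$, let $\lambda_i$ agree with $\frac12\bar e+\theta A^{\mathrm T}\lambda_{i+1}$ where $u_i$ is positive, and let it vanish elsewhere. By (10), $\lambda_i\in[0,1]^k$. Define $c_i$ backwards from $c_\ell=0$. These numbers lie in $[0,1]$ because $\theta\le1/(k+1)$. Put $\chi_i=2^{-i}$. The left side of (11) vanishes, so the chain is admissible. □

### 4.2. Approximating the rank

**Theorem 14.** *Fix $\varepsilon\in(0,1/2)$. Consider polytopes $P\subseteq[0,1]^d$ with $P_{\mathrm I}=\emptyset$, given by $d^{O(1)}$ inequalities with integer coefficients of absolute value $d^{O(1)}$, where the exponents may depend on $\varepsilon$. It is EXPTIME-hard, under polynomial-time many-one reductions, to distinguish between*

$$r_0(P)\le d^\varepsilon\qquad\text{and}\qquad r_+(P)>d^{1-\varepsilon}.$$

*The same holds for mixed 0-1 polytopes with empty mixed-integer hull, with the split rank in place of $r_+$.*

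**Proof.** Let $\mathcal L\in\mathrm{EXPTIME}$, and apply Lemma 13 to an input $\xi$. Choose $h\ge h_0$, polynomial in $|\xi|$, that exceeds the dimension $w$, the number of inequalities, all coefficients of the system, and a sufficiently large constant depending on $\varepsilon$.

Put $\nu:=\lceil8/\varepsilon\rceil$, and choose $q=2^m$ with $h^\nu\le q<2h^\nu$. Then $h>m$. Apply Theorem 12 with $\eta=\varepsilon/4$, obtaining $P$ with $P_{\mathrm I}=\emptyset$.

Since $whq\le q^{1+\varepsilon/4}$ and $(1+\varepsilon/4)^2<1+\varepsilon$, we have $q\le d\le q^{1+\varepsilon}$. Consequently, for $h$ large,

$$hm\le q^{\varepsilon/8}\log_2q\le d^\varepsilon,\qquad q/8\ge d^{1/(1+\varepsilon)}/8\ge d^{1-\varepsilon}. \tag{12}$$

If $\xi\notin\mathcal L$, Theorem 12(b) gives $N_0^{hm}(P)=\emptyset$, so $r_0(P)\le d^\varepsilon$. If $\xi\in\mathcal L$, it gives $N_+^{q/8}(P)\ne\emptyset$, so $r_+(P)>d^{1-\varepsilon}$.

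For the mixed case, use $Z$ with the same parameters. Its dimension also lies between $q$ and $q^{1+\varepsilon}$. The assertion follows from Lemmas 5 and 6, Proposition 9 and (12). □

The class EXPTIME cannot be replaced by a larger one. Unfolding the definition expresses $N_0^t(P)$ as a projection of a linear system of size $(2d)^t$ times a polynomial, so the two cases can be distinguished in exponential time. The theorem also applies to every operator $\Gamma$ on closed convex sets that satisfies $N_+(P)\subseteq\Gamma(P)\subseteq N_0(P)$, since its rank lies between $r_+$ and $r_0$.

### 4.3. Certificates for lower bounds

A *lower-bound system* is an algorithm that reads a polytope $P$, an integer $t$ and a certificate, and accepts only if $r_0(P)>t$. Every sound method for bounding $r$ or $r_+$ from below satisfies this condition. Call the system *$\varepsilon$-complete* if, whenever $r_+(P)>d^{1-\varepsilon}$, it accepts some polynomial-size certificate for $t=\lfloor d^\varepsilon\rfloor$.

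**Corollary 15.** *Fix $\varepsilon\in(0,1/2)$.*

(a) *No deterministic polynomial-time algorithm approximates $r_0$, $r$, $r_+$, or the split rank of mixed 0-1 polytopes, within a factor $d^{1-\varepsilon}$.*

(b) *An $\varepsilon$-complete lower-bound system cannot run in polynomial time unless $\mathrm{NP}=\mathrm{EXPTIME}$. It cannot run in polynomial space unless $\mathrm{PSPACE}=\mathrm{EXPTIME}$.*

**Proof.** An output between the rank and $d^{1-\varepsilon}$ times the rank would separate the two cases of Theorem 14, applied with $\varepsilon/2$. Since $\mathrm P\ne\mathrm{EXPTIME}$ [12], this proves (a). For (b), note that in the reduction of Theorem 14 an accepted polynomial-size certificate exists exactly when $\xi\in\mathcal L$. □

For analyses that write down a fractional point in binary, there is also an unconditional obstruction.

**Corollary 16.** *For each $\varepsilon\in(0,1/2)$ there are $\delta>0$ and an infinite family of polytopes $P\subseteq[0,1]^d$, constructible in time $d^{O(1)}$ and with polynomially bounded integer coefficients, with the following properties. We have $r_+(P)>d^{1-\varepsilon}$. Yet for $t\ge d^\varepsilon$, every rational point of $N_0^t(P)$ has a coordinate whose denominator has at least $2^{d^\delta}$ binary digits.*

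**Proof.** Take $w=1$, let $R$ be given by $z'=z/2$, and let $B$ be given by $z=1$. For each large $h$, choose the other parameters as in Theorem 14. Then $r_+(P)>d^{1-\varepsilon}$, and $h\ge d^\delta$ for some $\delta>0$ depending only on $\varepsilon$.

By Theorem 12(b) and (12), every point in question has image $(1,2^{-2^h})$ under $\pi$. Since $\pi$ has integer coefficients, some coordinate has a denominator divisible by $2^{2^h}$. □

### 4.4. Constraint matrices with entries $0,\pm1$

**Corollary 17.** *There is an absolute constant $c>0$ such that, for every $\varepsilon\in(0,c)$, distinguishing $r_0(P)\le d^\varepsilon$ from $r_+(P)>d^c$ is EXPTIME-hard for polytopes with $P_{\mathrm I}=\emptyset$, a $0,\pm1$ constraint matrix and polynomially bounded integer right-hand sides.*

**Proof.** Repeat the reduction with $\eta=1/2$ and $\nu\ge\max\{20,8/\varepsilon\}$. The dimension is at most $q^2$, and the largest absolute coefficient $\Lambda$ is at most $q^{c_1}$ for an absolute constant $c_1$.

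Replace each variable by $\Lambda$ copies that are constrained to be equal. Replace a coefficient $a$ by $\operatorname{sign}(a)$ on $|a|$ of the copies. The new polytope is the image of the old one under a duplication, and the old one is a coordinate projection of the new one. Both maps are commutative, so the two polytopes become empty after the same number of iterations of each operator.

The new dimension lies between $q$ and $q^{2+c_1}$. The bounds $hm$ and $q/8$ give the assertion with $c=1/(3+c_1)$. □

## 5. Conclusion

For general polytopes, the Lovász–Schrijver ranks are EXPTIME-hard to approximate within almost the trivial factor. Unless NP = EXPTIME, every efficiently checkable system of polynomial-size certificates therefore fails badly on some inputs. A complete unification must use the structure of a particular class of problems. Two directions remain open.

- Our polytopes are artificial and have empty integral hulls. We do not know whether the same hardness holds for the rank of the fractional stable set polytope of a graph, where every facet must be controlled.
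- Our lower bound chooses each new position adaptively. It does not produce the consistent moments required by the Sherali–Adams and Lasserre relaxations [14], and we make no claim about their ranks or about the iterates of $N_\sharp(K,K)$.

## Appendix A. The orbit used in Lemma 13

We use a Cantor-set encoding as in [19]. From $\xi$, construct a deterministic machine with polynomially many states and one two-way infinite tape over $\{0,1\}$, initially all zero. The input is stored in its finite control. At each step the machine writes a bit and moves, and it never leaves its accepting state. For a polynomially bounded $h_0\ge2$, it accepts within $2^{h_0-2}$ steps if $\xi\in\mathcal L$, and it never accepts otherwise.

Encode the tape $\cdots a_{-1}a_0a_1\cdots$, with the head on $a_0$, by

$$x_L=\sum_{i\ge1}2a_{-i}3^{-i},\qquad x_R=\sum_{i\ge1}2a_{i-1}3^{-i}.$$

With $\tau(x):=(3x-1)_+-(3x-2)_+$, we have $a_{-1}=\tau(x_L)$ and $a_0=\tau(x_R)$. Writing $b$ and then moving right or left gives, respectively, the new pair

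$$\left(\frac{x_L+2b}3,\ 3x_R-2a_0\right)\quad\text{or}\quad\left(3x_L-2a_{-1},\ \frac{3x_R-2a_0+2b}9+\frac{2a_{-1}}3\right). \tag{13}$$

All four expressions lie in $[0,1]$ for either value of $b$.

We compute one step in four layers. Each layer includes a coordinate equal to 1, copied from the preceding layer.

- Layer 0 holds $x_L$, $x_R$ and an indicator $\iota_s$ for each machine state $s$.
- Layer 1 copies layer 0 and adds the four positive parts occurring in $\tau(x_L)$ and $\tau(x_R)$.
- For each state $s$ and bit $a$, put $g:=\iota_s+[a_0=a]-2$, where $[a_0=1]=a_0$ and $[a_0=0]=1-a_0$. This is a linear form in layer 1. It is zero for the current pair $(s,a)$ and at most $-1$ otherwise. If $(X_L,X_R)$ is the pair in (13) for the instruction at $(s,a)$, layer 2 holds $(1+g)_+$, $(X_L+g)_+$ and $(X_R+g)_+$.
- Layer 3 holds the next configuration, obtained by summing the appropriate entries of layer 2. It is then copied to layer 0.

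Every entry lies in $[0,2]$ and is the positive part of a linear form in the preceding layer. The coefficients of these forms are bounded multiples of $1/9$. Concatenating the layers gives a block-cyclic matrix $A$.

Let $u^*$ hold half the initial configuration in layer 0 and zeros elsewhere. The map $u\mapsto(Au)_+$ is positively homogeneous, so the orbit (9) stays in $[0,1]^k$, and layer 0 of $u_{4i}$ holds half the configuration after $i$ steps. Let acc be the indicator of the accepting state in layer 0. This gives the properties used in Lemma 13.
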